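# Optimal Without Coordinates: Minimax Error of Affine-Equivariant Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean of a heavy-tailed distribution can be estimated in Euclidean norm at the Gaussian rate. This fails if the estimator must commute with affine changes of coordinates, or if its error is measured in Mahalanobis norm. The size of the loss has been unknown: the best bounds differ by a factor $\sqrt{\log d}$, and the upper bound comes without an efficient algorithm. We close this gap and find the leading constant. With $n$ samples in $\mathbb R^d$, a corrupted fraction $\eta$ and failure probability $\delta$, the problem is governed by $\varepsilon=d\eta+d\log(1/\delta)/(n\log d)$. In high dimension, when $\delta\to0$ and $\varepsilon\gg d/n$ stays bounded away from one, the minimax squared error is $(1+o(1))\,\varepsilon/(1-\varepsilon)$. Past $\varepsilon=1$ it grows as a power of $d$, which we identify. The optimal estimator is a weighted mean with capped leverage scores. Such weights can be computed in polynomial time, and the classical Student-$t$ estimator also supplies them. Finally, we determine the optimal constant for uncorrupted data in every fixed dimension. It equals the Gaussian constant only when $d=1$.

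## 1 Introduction

Mean estimation is a basic subroutine of learning from unreliable data, and in Euclidean norm its rates are well understood. A finite covariance is enough to match the confidence bounds available for Gaussian samples (Catoni, 2012; Lugosi & Mendelson, 2019). This can be done efficiently (Hopkins, 2020), and with an optimal dependence on adversarial corruption (Diakonikolas et al., 2020; Lugosi & Mendelson, 2021).

> *When the geometry is given, heavy tails cost only a constant factor.*

Often no geometry is given. Features have arbitrary units and may have passed through an arbitrary linear layer. One then wants an *affine-equivariant* estimator, whose output follows every invertible affine transformation of its input. Chen & Cherapanamjeri (2023) discovered that this requirement is expensive.

> *When the geometry has to be learned from the same data, heavy tails cost a factor that grows with the dimension.*

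For uncorrupted data they placed the minimax squared error between $d\log(1/\delta)/(n\log d)$ and $d\log(1/\delta)/n$, up to constants. Their estimator intersects slabs indexed by all directions and by exponentially many subsets. This leaves open which rate is correct and whether a tractable estimator attains it.

We answer both questions. Our results are the following.

- We show that capping leverage scores gives an affine-equivariant, polynomial-time estimator with the minimax rate (Theorems 1–4). It improves the heavy-tailed term of the best previous guarantee by a factor $\sqrt{\log d}$ when $\delta\le1/d$.
- We prove that the same method attains the exact leading constant as $d\to\infty$. We also locate a phase transition, beyond which we determine the polynomial growth of the error (Theorem 4).
- We find the optimal constant $c_d$ in every fixed dimension (Theorem 5). It comes from an inequality between arithmetic and harmonic means, and satisfies $c_1=2<c_2$ and $c_d\sim d/\log d$.

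The main text gives proof sketches. Complete proofs are in the appendices.

## 2 Background

### 2.1 Mean Estimation in Mahalanobis Norm

Let $x_1,\dots,x_n$ be i.i.d. from a distribution on $\mathbb R^d$ with mean $\mu$ and invertible covariance $\Sigma$, both unknown. Nothing else is assumed. An adversary inspects the sample and replaces at most $m$ points, so $\eta=m/n$. We observe the result $y_1,\dots,y_n$.

Write $\|u\|_\Sigma^2=u^\top\Sigma^{-1}u$. An estimator is **$(r,\delta)$-accurate** if
$$\Pr\big(\|\hat\mu-\mu\|_\Sigma>r\big)\le\delta$$
for every such distribution and every adversary. In words, every linear functional of the mean is estimated to within $r$ of its own standard deviations, simultaneously. For an equivariant estimator this is the same as Euclidean accuracy on distributions with $\Sigma=I$.

Let $r_*=r_*(n,d,m,\delta)$ be the infimum of the achievable $r$ over all estimators, including randomized and non-equivariant ones. All our upper bounds are attained by equivariant estimators. Throughout,
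$$D=d+1,\qquad L=\log(1/\delta),\qquad \ell=\frac{L}{\log D}.$$

### 2.2 Known Bounds

Chen & Cherapanamjeri (2023) proved
$$r_*^2\lesssim \frac{dL}{n}+d\eta\qquad\text{for } n\gtrsim dL,\quad \eta\le\frac1{6d},$$
using a median of block means whose existence follows from Helly's theorem. They also proved $r_*^2\gtrsim d\ell/n$ when $L\gtrsim\log(2d)$ and $n\gtrsim dL$. Under Huber contamination they gave a lower bound of $\frac14 d\eta/(1-d\eta)$ on the squared error, at failure probability $1/D$, and showed that the error is unbounded at $\eta=1/D$. To our knowledge these are the best previous results that assume only a covariance.

### 2.3 Leverage Scores

Put $z_i=(1,y_i)\in\mathbb R^D$. For weights $w\in[0,1]^n$ let $M(w)=\sum_iw_iz_iz_i^\top$. The leverage of point $i$ is
$$h_i(w)=w_iz_i^\top M(w)^+z_i=\sup_{v\in\mathbb R^D}\frac{w_i\langle v,z_i\rangle^2}{\sum_jw_j\langle v,z_j\rangle^2},\tag{1}$$
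with $0/0=0$. The first expression shows that $\sum_ih_i(w)\le D$. The second shows that leverages are invariant under invertible affine maps of the data, and that lowering one weight cannot lower the leverage of another point.

## 3 Leverage-Capped Means under Heavy Tails and Corruption

Let $k\ge1$ be an integer with $(k+1)D<n$. Call $w\in[0,1]^n$ **$k$-balanced** if
$$\max_ih_i(w)\le\frac1k\qquad\text{and}\qquad\sum_i(1-w_i)\le(k+1)D.$$
Our estimator is the weighted mean $\hat\mu_w=\sum_iw_iy_i/\sum_iw_i$.

The existence of such weights is the row-reweighting theorem of Cohen et al. (2015). We need constructions that are equivariant and that work on every dataset, however degenerate.

**Theorem 1.** *Each of the following gives $k$-balanced weights that are invariant under invertible affine maps of the data.*

*(a) The limit of the iteration $w_i\leftarrow\big(1+k\,z_i^\top M(w)^+z_i\big)^{-1}$, applied to all $i$ simultaneously and started at $w=\mathbf 1$. The limit always exists.*

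*(b) For rational data, a deterministic algorithm whose running time is polynomial in the input length.*

*Proof sketch.* Both procedures only lower weights. A point loses weight only on account of its leverage, and the total leverage is at most $D$. See Appendix B.

*Remark.* Part (a) is the iteration of Kent & Tyler (1991). If the data affinely span $\mathbb R^d$ and the limiting weights are positive, the weighted mean and covariance solve the likelihood equations of the multivariate $t$ distribution with $\nu=n/k-d$ degrees of freedom.

The statistical guarantee does not depend on which balanced weights are used.

**Theorem 2.** *Let $k>m$ and $N=(k+1)D<n$. Put*
$$s=k-m,\qquad u=\log(2/\delta),\qquad \tau^2=\frac{en}{s}\Big(\frac{2D}{\delta}\Big)^{1/s}.$$
*With probability at least $1-\delta$ over the clean sample, every corruption of it and every $k$-balanced $w$ satisfy*
$$\|\hat\mu_w-\mu\|_\Sigma\le\sqrt{\frac{N}{n-N}}+\frac{4\sqrt{nd}+3\sqrt{nu}+2\tau(u+m)}{n-N}.\tag{2}$$

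*Proof sketch.* Work in coordinates where $\mu=0$ and $\Sigma=I$. Each point supplies at most a $1/k$ share of $M(w)$, so inflating $M(w)$ takes $k$ points acting together. The adversary has only $m$, and the matrix Chernoff inequality shows that the clean sample is unlikely to provide the other $s$. It follows that $w_i\|y_i\|\le\tau$ for all $i$. The weights therefore clip the data in the true Mahalanobis norm, although the estimator does not know that norm. The first term of (2) is the largest bias that discarding mass $N$ can cause. The second accounts for the fluctuations of clipped variables. See Appendix C.1.

*Remark.* Two moments do not allow $\Sigma$ to be estimated within a constant factor, and the proof does not need this. It tolerates an overestimate by a factor $d^{1-o(1)}$. Each clean point that helps to produce so large an overestimate costs a factor $d^{-1+o(1)}$ in probability. This is why $k\approx m+L/\log d$ suffices.

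The next bound holds for every estimator.

**Theorem 3.** *Let $\delta\le1/2$ and $0<p<q<1/d$, and let $s\ge0$ be an integer with $m+s\le n$. Suppose that*
$$\beta:=\Pr\big(\mathrm{Bin}(n,q)>m+s\big)+\frac{\delta}{\min_{0\le j\le s}\Pr(\mathrm{Bin}(n,p)=j)}<\frac12,$$
*and put $\zeta=(1-2\beta)dq$. Then*
$$r_*\ge\frac{1-p/q}{\sqrt{(1-\zeta)/\zeta}+\sqrt p/q}.$$

*Proof sketch.* As in Chen & Cherapanamjeri (2023), we compare distributions with very different covariances. Put mass $q$ on each basis vector and the rest at the origin. A basis vector seen at most $m+s$ times could instead have the much smaller mass $p$, so an accurate estimator must nearly ignore it. Ignoring almost all basis vectors loses mass $\zeta$. See Appendix C.2.

The two bounds match.

**Theorem 4.** *Let $\varepsilon=d(m+\ell)/n$.*

*(a) There are universal constants $c,C>0$ such that, whenever $\delta\le1/4$ and $n\ge12D(1+m+\ell)$,*
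$$c\Big(\frac dn+\varepsilon\Big)\le r_*^2\le C\Big(\frac dn+\varepsilon\Big).$$

*(b) If $d\to\infty$, $\delta\to0$, $m+\ell\to\infty$ and $\limsup\varepsilon<1$, then*
$$r_*^2=(1+o(1))\,\frac{\varepsilon}{1-\varepsilon}.$$

*(c) If $d\to\infty$, $n/(d\log d)\to\infty$, $dm/n\to b<1$ and $d\ell/n\to a\in[1-b,\infty)$, then*
$$r_*^2=d^{\,a/(1-b)-1+o(1)}.$$

*In each case there is a $k$, depending only on $(n,d,m,\delta)$, for which both estimators of Theorem 1 attain the upper bound.*

*Proof sketch.* In Theorem 2 take $k$ of order $1+m+\ell$ for (a), slightly above $m+\ell$ for (b), and slightly below $n/D$ for (c). Appendix C.3 gives the matching choices in Theorem 3.

*Conclusion.* On uncorrupted data with $n\gtrsim d$, an efficient equivariant estimator has error $O(\sqrt{d/n})$ at every polynomially small failure probability $\delta=d^{-O(1)}$. For faster decay of $\delta$, within the range of part (a), no estimator does.

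*Remark.* Suppose the data take affinely independent values, as one-hot vectors do. Invariant weights then see only which observations coincide, and the iteration of Theorem 1(a) decouples. The total weight $W$ of a value seen $K$ times follows $W\leftarrow KW/(W+k)$ and converges to $(K-k)_+$. Thus the estimator subtracts $k$ from every count. Theorem 4 shows that arbitrary distributions with a covariance are, to first order, no harder than these categorical ones.

## 4 The Exact Constant in Fixed Dimension

For $d=1$ and $m=0$ the optimal squared error is $(2+o(1))L/n$, as for Gaussian data, even with unknown variance (Lee & Valiant, 2021). We now identify what replaces the constant $2$ in dimension $d$.

For a probability vector $\pi\in\mathbb R^D$ and $p\in(0,\infty)^D$, define
$$A_\pi(p)=\sum_j\pi_jp_j,\qquad H_\pi(p)=\Big(\sum_j\pi_j/p_j\Big)^{-1},\qquad \varphi(t)=t-1-\log t.$$
Call $\lambda\in\mathbb R^D$ **feasible** for $\pi$ if $\lambda_j>\pi_j$ for all $j$ and
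$$A_\pi(p)-H_\pi(p)\le\sum_j\lambda_j\varphi(p_j)\qquad\text{for all }p\in(0,\infty)^D.\tag{3}$$
Set
$$c_d=\sup_\pi\ \inf\Big\{\sum_j\lambda_j:\ \lambda\text{ feasible for }\pi\Big\}.$$

**Theorem 5.** *Let $m=0$ and fix $d$. The constant $c_d$ is finite. If $n\to\infty$, $L/\log n\to\infty$ and $L/n\to0$, then*
$$r_*^2=(c_d+o(1))\,\frac Ln,$$
*and an affine-equivariant estimator attains this.*

*Proof sketch.* The data leave a family of half-spaces as plausible constraints on the estimate. By Helly's theorem these have a common point if any $D$ of them do, and (3) guarantees that they do. Conversely, when no feasible $\lambda$ has a small sum, convex duality gives $D$ distributions that could all have produced the same sample. Their harmonic mean embeds them in $\mathbb R^d$ so that no point is close to all their means. See Appendix C.4.

*Statement.* The sequence $c_d$ is nondecreasing, with $c_1=2$, $c_2\ge1369/649>2.1$ and $c_d=(1+o(1))\,d/\log d$.

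This is proved in Appendix D. In particular, the Gaussian constant is already unattainable in the plane.

## 5 Summary and Discussion

Without a given geometry, an estimator has to give up about $m+\log(1/\delta)/\log d$ observations in each of $d$ dimensions. In high dimension the bias from this loss is the whole minimax error, to first order, once it dominates $\sqrt{d/n}$ and until it uses up the sample. Capping leverage gives up the necessary amount and asymptotically no more.

### 5.1 Other related work

**Mahalanobis guarantees under stronger assumptions:** Depersin & Lecué (2023) obtain sub-Gaussian rates for a Stahel–Donoho median of means, and Lugosi & Mendelson (2024) obtain direction-dependent bounds. Both need assumptions beyond a covariance, under which directional scales can be estimated. Brown et al. (2023) filter by empirical Mahalanobis norm for private estimation from sub-Gaussian data.

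**Reweighting by leverage:** Affine-equivariant M-estimators go back to Maronna (1976). Dümbgen & Tyler (2005) show that the $t$ functional has breakdown point $1/(d+\nu)$ at smooth distributions, which is $k/n$ in our notation. Dunagan & Vempala (2004) remove high-leverage points, and our algorithm is a finite version of the reweighting of Cohen et al. (2015). What is new here is the deviation bound for such weights and its optimality. Clipping in a known norm was analysed by Catoni & Giulini (2018).

**Sharp bounds in a known norm:** Gupta et al. (2024) study Euclidean constants, van Parys & Zwart (2026) derive optimal heavy-tailed estimators by convex analysis, and Aden-Ali et al. (2026) treat $\ell_p$ norms. The tests behind Theorem 5 use the universal-portfolio argument (Cover, 1991; Blum & Kalai, 1999). Agrawal et al. (2021) used a similar mixture for moment-constrained confidence sets.

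### 5.2 Q&A

*Q: Why not whiten the data and then run a sub-Gaussian estimator?* Empirical whitening can be wrong by an arbitrarily large factor. Theorem 3 applies to the combined procedure, so it cannot improve on Theorem 4.

*Q: Must $k$ depend on the confidence level?* Some dependence is unavoidable under two moments, already on the real line (Devroye et al., 2016). The choice of $k$ uses no information about the distribution.

*Q: What is not settled?* When $m+\ell$ stays bounded, we determine the error only up to a universal constant. We have no closed form for $c_d$ when $d\ge2$. The polynomial-time guarantee covers Theorem 4, and we make no such claim for the estimator of Theorem 5.

## A Useful lemmas

The first three lemmas are standard.

**Lemma 1** (Tropp, 2012). *Let $Y_i$ be independent positive semidefinite $D\times D$ matrices with $\|Y_i\|\le1$ and $\|\sum_i\mathbb EY_i\|\le\kappa$. Then $\Pr(\|\sum_iY_i\|\ge s)\le D(e\kappa/s)^s$ for all $s>0$.*

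**Lemma 2** (Bousquet, 2002). *Let $x_i$ be i.i.d., and let $\mathcal F$ be a countable class of functions with values in $[0,B]$ and variances at most $\sigma^2$. Put $Z=\sup_{F\in\mathcal F}\sum_i(F(x_i)-\mathbb EF)$. With probability at least $1-e^{-u}$,*
$$Z\le\mathbb EZ+\sqrt{2u(n\sigma^2+2B\,\mathbb EZ)}+\tfrac13Bu\le2\,\mathbb EZ+\sigma\sqrt{2nu}+\tfrac43Bu.$$

**Lemma 3** (symmetrization and contraction; Ledoux & Talagrand, 1991). *Let $x_i$ be i.i.d. with $\mathbb E\|x_i\|^2=d$. Let $G_v(x)=\psi(x,\langle v,x\rangle)$, where each $\psi(x,\cdot)$ is $1$-Lipschitz and vanishes at $0$. Then*
$$\mathbb E\sup_{\|v\|=1}\sum_i\big(G_v(x_i)-\mathbb EG_v\big)\le2\sqrt{nd}.$$

**Lemma 4.** *If $1\le s\le n$, $0<\gamma\le1/3$ and $p=s\gamma/n$, then $\Pr(\mathrm{Bin}(n,p)=j)\ge(\gamma/2)^s$ for $0\le j\le s$.*

*Proof.* For $1\le j\le s$ we have $\binom njp^j\ge(np/j)^j\ge\gamma^s$, and the bound $\gamma^s$ also holds for $j=0$. Moreover $(1-p)^n\ge e^{-2s\gamma}\ge2^{-s}$. ∎

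**Lemma 5.** *Let $n\ge2$ and let $z_i\in\mathbb R^D$ be independent with $\mathbb Ez_iz_i^\top=I$. With probability at least $1-\delta$, every nonzero positive semidefinite $S$ satisfies*
$$\prod_iz_i^\top Sz_i<\delta^{-1}(n+1)^{D^2}(\operatorname{tr}S)^n.$$

*Proof.* Let $\mathcal S$ be the convex set of such matrices with trace one. Its dimension is at most $D^2-1$. On $\mathcal S$, the product $\Phi(S)=\prod_iz_i^\top Sz_i$ has expectation one.

Let $S_*$ maximize $\Phi$. On $\frac n{n+1}S_*+\frac1{n+1}\mathcal S$ we have $\Phi\ge\Phi(S_*)/e$, and this set has relative volume at least $(n+1)^{1-D^2}$. Averaging over $\mathcal S$ and taking expectations gives $\mathbb E\Phi(S_*)\le e(n+1)^{D^2-1}\le(n+1)^{D^2}$. Apply Markov's inequality. ∎

**Lemma 6.** *Let $\lambda$ be feasible for $\pi$ and put $\alpha_j=\pi_j/\lambda_j\in[0,1)$. If real numbers $f_j$ satisfy $\sum_j\pi_jf_j\ge1$, then*
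$$\sum_j\lambda_j\log(1-\alpha_j+\alpha_jf_j^2)\ge0.$$

*Proof.* Define $p_j>0$ by $1/p_j=1-\alpha_j+\alpha_jf_j^2$. Then $\lambda_j(p_j-1)=\pi_jp_j(1-f_j^2)$. By Cauchy–Schwarz, $1\le(\sum_j\pi_jp_jf_j^2)/H_\pi(p)$. Hence, using (3),
$$\sum_j\lambda_j(p_j-1)\le A_\pi(p)-H_\pi(p)\le\sum_j\lambda_j(p_j-1-\log p_j).$$
Cancel the common terms. ∎

## B Computing balanced weights

This appendix proves Theorem 1.

### B.1 The Student iteration

Every iterate $w^t$ is positive, so all the matrices $M(w^t)$ have range $\operatorname{span}\{z_i\}$. The update is monotone on positive weight vectors, and $w^1\le w^0$. Hence $w^t$ decreases to a limit $w$. Each iterate is affine invariant, by (1).

The update gives
$$1-w_i^{t+1}=k\,w_i^{t+1}z_i^\top M(w^t)^+z_i\le k\,h_i(w^t).$$
Summing over $i$ shows that $\sum_i(1-w_i^{t+1})\le kD$. The middle expression is at most one, so $k\,w_i^{t+1}z_iz_i^\top\preceq M(w^t)$. Both inequalities pass to the limit, and $w$ is $k$-balanced.

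To verify the remark after Theorem 1, suppose that $w>0$ and $M(w)$ is invertible. Then $1-w_i=kh_i(w)$, so $W=\sum_iw_i=n-kD$. Let $V$ be the weighted covariance and $\Delta_i=\|y_i-\hat\mu_w\|_V$. Block inversion gives $z_i^\top M(w)^{-1}z_i=(1+\Delta_i^2)/W$. Therefore $nw_i/W=(\nu+d)/(\nu+\Delta_i^2)$ with $\nu=n/k-d$. These are the weights in the $t$ likelihood equations.

### B.2 A polynomial-time algorithm

Express the $z_i$ in the lexicographically first basis of their span chosen from among them, and clear denominators by a common factor. The resulting integer vectors, still called $z_i$, have the same leverages and are affine invariants of the data. Put $T=\sum_i\|z_i\|^2$ and $R=2kT^D$. Start from $w=\mathbf 1$.

1. While some $i$ has $w_i>R^{-n}$ and $h_i(w)>1/(k+\frac12)$, multiply the first such $w_i$ by $(k+\frac12)/(k+1)$.
2. Find the first $j\in\{1,\dots,n\}$ for which $(R^{-j-1},R^{-j}]$ contains no weight. Set all weights below that interval to zero.

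**Running time.** Each weight is updated $O(kn\log R)$ times. This is polynomial in the input length, as is the bit length of each weight. Leverages are computed by exact rational linear algebra.

**Discarded mass.** By (1), a point has leverage at least $1/(k+1)$ just after it is updated. Updates to other points preserve this. So step 1 changes at most $(k+1)D<n$ weights. In particular some weight equals one, and the index $j$ in step 2 exists. Step 2 alters only weights that were already changed. Thus $\sum_i(1-w_i)\le(k+1)D$.

**Leverage.** Let $I$ be the set of surviving points. Before step 2 each has weight above $R^{-n}$, and hence leverage at most $1/(k+\frac12)$.

The nonzero eigenvalues of the integer matrix $\sum_{i\in I}z_iz_i^\top$ are at most $T$, and their product is a positive integer. So each is at least $T^{1-D}$. For $v\in\operatorname{span}\{z_i:i\in I\}$, the weights before step 2 therefore satisfy
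$$\sum_{i\notin I}w_i\langle v,z_i\rangle^2\le R^{-j-1}T\|v\|^2\le\frac1{2k}\sum_{i\in I}w_i\langle v,z_i\rangle^2.$$
After step 2, the supremum in (1) can be restricted to this span. Each surviving leverage thus grows by a factor of at most $1+\frac1{2k}$, and ends at most $1/k$. ∎

## C Proof of theorems

### C.1 Proof of Theorem 2

Balancedness and the error $\|\hat\mu_w-\mu\|_\Sigma$ are affine invariant, so assume $\mu=0$ and $\Sigma=I$. The clean vectors $\bar z_i=(1,x_i)$ then satisfy $\mathbb E\bar z_i\bar z_i^\top=I$.

**Step 1: balanced weights clip the data.** Let $Y_i=\bar z_i\bar z_i^\top/\max(\tau^2,\|\bar z_i\|^2)$. By Lemma 1 with $\kappa=n/\tau^2$,
$$\Pr\Big(\big\|\textstyle\sum_iY_i\big\|\ge s\Big)\le D\Big(\frac{en}{s\tau^2}\Big)^s=\frac\delta2.$$
Work on the complementary event. Let $w$ be $k$-balanced and $\Lambda=\|M(w)\|$. The leverage cap says that $kw_iz_iz_i^\top\preceq M(w)$, so
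$$kw_i\|z_i\|^2\le\Lambda\qquad\text{for all }i.\tag{4}$$

Suppose that $\Lambda\ge k\tau^2$. Then (4) and $w_i\le1$ give $kw_i/\Lambda\le1/\max(\tau^2,\|z_i\|^2)$. In $kM(w)/\Lambda$, each clean term is therefore dominated by $Y_i$, and each corrupted term has norm at most one. Hence
$$k=\|kM(w)/\Lambda\|\le m+\big\|\textstyle\sum_iY_i\big\|<m+s=k,$$
a contradiction. So $\Lambda<k\tau^2$, and (4) gives $w_i\|y_i\|\le\sqrt{w_i}\,\|z_i\|\le\tau$. That is,
$$w_i\le g(y_i)\quad\text{for all }i,\qquad\text{where } g(x)=\min(1,\tau/\|x\|).\tag{5}$$

**Step 2: removing the dependence on $w$.** Put $\omega=N/n$ and $t=(1-2\omega)/\big(2\sqrt{\omega(1-\omega)}\big)$. Since $\tau^2\ge n/s\ge D/\omega$,
$$t_+\le\frac1{2\sqrt\omega}\le\frac{\tau}{2\sqrt D}.\tag{6}$$
For a unit vector $v$ let $F_v(x)=g(x)(\langle v,x\rangle+t)_+$. It takes values in $[0,3\tau/2]$. By (5) and $\sum_iw_i\ge n-N$,
$$\langle v,\hat\mu_w\rangle+t=\frac{\sum_iw_i(\langle v,y_i\rangle+t)}{\sum_iw_i}\le\frac{\sum_iF_v(y_i)}{n-N}\le\frac{\sum_iF_v(x_i)+2\tau m}{n-N}.\tag{7}$$

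**Step 3: the expectation.** Since $g\le1$, the calculation of Scarf (1958) gives
$$\mathbb EF_v\le\tfrac12\big(t+\mathbb E|\langle v,x\rangle+t|\big)\le\tfrac12\big(t+\sqrt{1+t^2}\big)=\frac{1-\omega}{2\sqrt{\omega(1-\omega)}}.$$
Consequently
$$\frac{n\,\mathbb EF_v}{n-N}-t\le\sqrt{\frac\omega{1-\omega}}=\sqrt{\frac N{n-N}}.\tag{8}$$

**Step 4: the fluctuations.** Write $F_v=G_v+t_+g$, where
$$G_v(x)=g(x)\big[(\langle v,x\rangle+t)_+-t_+\big].$$
We have $\mathbb EG_v^2\le1$. By (6),
$$\operatorname{Var}(t_+g)\le t_+^2\Pr(\|x\|>\tau)\le t_+^2d/\tau^2\le\tfrac14.$$
So $F_v$ has standard deviation at most $3/2$.

Let $Z=\sup_v\sum_i(F_v(x_i)-\mathbb EF_v)$. By continuity the supremum can be taken over a countable set. The contribution of $t_+g$ does not depend on $v$ and has mean zero, so Lemma 3 gives $\mathbb EZ\le2\sqrt{nd}$. By Lemma 2, with probability at least $1-\delta/2$,
$$Z\le4\sqrt{nd}+3\sqrt{nu}+2\tau u.$$
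Combine this with (7) and (8) and take the supremum over $v$. Both events used depend only on the clean sample. ∎

### C.2 Proof of Theorem 3

Let $\hat\mu$ be $(r,\delta)$-accurate and put $T=p+r\sqrt p$. Let $Q$ have mass $q$ at each of $e_1,\dots,e_d$ and mass $1-dq$ at $0$. Define
$$P_j=p\,\delta_{e_j}+(1-p)\,Q(\,\cdot\mid x\ne e_j),$$
where $\delta_{e_j}$ is the point mass. All these distributions have invertible covariance. Under $P_j$ the $j$th coordinate has mean $p$ and variance at most $p$. So $\Pr(\hat\mu_j>T)\le\delta$ under $P_j$, against every adversary.

Fix $t\in\{0,\dots,m+s\}$ and let $t'=(t-m)_+\le s$. Consider the adversary that acts only when $e_j$ occurs exactly $t'$ times, and then overwrites $t-t'\le m$ uniformly chosen other points by $e_j$. Conditional on that count, the observed sample has law $Q^n(\,\cdot\mid K_j=t)$, where $K_j$ is the number of copies of $e_j$. Therefore
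$$Q^n(\hat\mu_j>T\mid K_j=t)\le\frac{\delta}{\Pr(\mathrm{Bin}(n,p)=t')}.$$
Averaging over $t$ and adding $Q^n(K_j>m+s)$ gives $Q^n(\hat\mu_j>T)\le\beta$.

Let $J=\{j:\hat\mu_j\le T\}$. By Markov's inequality, $|J|\ge(1-2\beta)d$ with $Q^n$-probability greater than $1/2$. Since $\delta\le1/2$, there is an outcome on which this holds and $\hat\mu$ is also within $r$ of the mean of $Q$.

For the set $J$ of that outcome, the sum of the coordinates in $J$ is Bernoulli under $Q$ with mean $|J|q\ge\zeta$. Hence
$$|J|(q-T)\le r\sqrt{|J|q(1-|J|q)}.$$
Dividing by $|J|q$ gives $1-T/q\le r\sqrt{(1-\zeta)/\zeta}$. Substitute $T=p+r\sqrt p$ and solve for $r$. ∎

### C.3 Proof of Theorem 4

For the upper bounds we use
$$\tau^2\le\frac{en}{s}D^{(\ell+2)/s},\qquad u\le(\ell+1)\log D.\tag{9}$$
For the lower bounds, when $s\ge1$ we take $p=s\gamma/n$. By Lemma 4, the second term of $\beta$ is then at most $D^{-\ell}(2/\gamma)^s$.

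**(a), upper bound.** Take $s=m+\lceil2\ell\rceil+4$ and $k=m+s$. Then $N\le6D(1+m+\ell)\le n/2$. By (9),
$$\tau(u+m)\le\sqrt{ens}\,D^{1/4}(1+\log D)=O(\sqrt{nsD}).$$
Also $\sqrt{nd}+\sqrt{nu}=O(\sqrt{nsD})$. So (2) is $O\big(\sqrt{d(1+m+\ell)/n}\big)$.

**(a), lower bound.** Take $s=\lfloor\ell/10\rfloor$ and $q=(m+s+1)/(8n)<1/d$. By Markov's inequality the first term of $\beta$ is at most $1/8$.

If $s\ge1$, take $\gamma=1/(64D)$. Then $p\le q/(8D)$, and the second term is at most $D^{-10s}(128D)^s\le1/4$. So $\zeta\ge dq/4$, and Theorem 3 gives $r_*\ge\sqrt{dq}/4$. If $s=0$, let $p\to0$. The second term tends to $\delta\le1/4$, and the same bound follows. Finally, $m+s+1\ge(1+m+\ell)/11$.

**(b), upper bound.** Write $K=m+\ell$, fix a small $\xi>0$, and take $k=\lceil(1+2\xi)K\rceil$. Then $N/n=(1+2\xi+o(1))\varepsilon$ stays bounded away from one. Also $s\ge\ell+2\xi K$, which eventually exceeds $(1+\xi)(\ell+2)$. By (9),
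$$\tau(u+m)=O_\xi\big(\sqrt{nK}\,D^{1/(2+2\xi)}\log D\big)=o(\sqrt{ndK}).$$
The terms $\sqrt{nd}$ and $\sqrt{nu}$ are also $o(\sqrt{ndK})$. So the second term of (2) is $o(\sqrt\varepsilon)$. Let $\xi\to0$ sufficiently slowly.

**(b), lower bound.** Take
$$s=\lfloor\ell/(1+2\xi)\rfloor,\qquad q=(1-\xi)(m+s)/n,\qquad\gamma=D^{-1-\xi}.$$
Since $m+s\to\infty$, the first term of $\beta$ tends to zero. If $s\ge1$, the second term is at most $(2D^{-\xi})^s=o(1)$. If $s=0$, choose $p\le\gamma q$ so small that this term is at most $2\delta=o(1)$.

In both cases $p=O(\gamma q)$, so $p/q\to0$ and $\sqrt p/q=o\big((dq)^{-1/2}\big)$. Moreover
$$\Big(\frac{1-\xi}{1+2\xi}-o(1)\Big)\varepsilon\le\zeta\le dq\le\varepsilon.$$
Theorem 3 gives $r_*^2\ge(1-o(1))\,\zeta/(1-\zeta)$. Let $\xi\to0$, using $\limsup\varepsilon<1$.

**(c), upper bound.** Fix $0<\xi<1-b$ and take $k=\lfloor(1-\xi)n/D\rfloor$. Then $n-N\sim\xi n$ and $s\sim(1-b-\xi)n/d$. By (9),
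$$\frac{\tau^2(u+m)^2}{n^2}\le d^{\,a/(1-b-\xi)-1+o(1)},$$
and the exponent has a positive limit. All other terms of (2) are bounded. Let $\xi\to0$ sufficiently slowly.

**(c), lower bound.** Take
$$q=\frac{1-e^{-d}}{d},\qquad s=\Big\lceil\frac{(1-b+\xi)n}{d}\Big\rceil,\qquad\gamma=D^{-a/(1-b+2\xi)}.$$
Since $m+s\sim(1+\xi)nq$, Chernoff's inequality bounds the first term of $\beta$ by $e^{-\Omega(n/d)}$. The second term is $e^{-\Omega((n/d)\log d)}$. As $n/(d\log d)\to\infty$, the quantity $1-\zeta$ decays faster than every power of $d$.

Also $p/q\to0$ and $\sqrt p/q=\Theta(\sqrt{\gamma d})$. Theorem 3 gives $r_*^2=\Omega\big(d^{\,a/(1-b+2\xi)-1}\big)$. Let $\xi\to0$. ∎

### C.4 Proof of Theorem 5

We use $c_d\ge2$, which Appendix D derives directly from the definition.

**Lower bound: duality.** Fix $1<c<c_d$, and choose $\pi$ whose infimum in the definition of $c_d$ exceeds $c$. This $\pi$ is not a vertex of the simplex, because at a vertex the infimum is one.

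We claim that there are finitely many $q_a>0$ and $p^a\in(0,\infty)^D$ with
$$\sum_aq_a\varphi(p^a_j)<1\ \text{ for all }j,\qquad\sum_aq_a(A_\pi-H_\pi)(p^a)>c.\tag{10}$$
If not, the convex cone generated by the vectors $\big((A_\pi-H_\pi)(p),\varphi(p_1),\dots,\varphi(p_D)\big)$ misses the open set $\{t:t_0>c,\ t_j<1\text{ for }j\ge1\}$. Some nonzero functional $\lambda_0t_0-\sum_{j\ge1}\lambda_jt_j$ is then nonpositive on the cone and nonnegative on the open set.

The latter property forces all the $\lambda$'s to be nonnegative and $\sum_{j\ge1}\lambda_j\le c\lambda_0$. So we can normalize $\lambda_0=1$, and (3) holds. Sending one $p_j$ to infinity in (3) shows that $\lambda_j\ge\pi_j$, since $\pi_j<1$ keeps $H_\pi$ bounded. An arbitrarily small increase of $\lambda$ is therefore feasible. This contradicts the choice of $\pi$ and proves (10).

**Lower bound: construction.** Put $\rho=L/n$. On the alphabet consisting of the indices $a$ and one extra symbol $0$, define
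$$Q(a)=\rho q_a,\qquad P_j(a)=\rho q_ap_j^a,$$
with the remaining mass on $0$. Then
$$\mathrm{KL}(Q\|P_j)=\rho\sum_aq_a\varphi(p_j^a)+O(\rho^2),\qquad\mathbb E_Q\log^2(Q/P_j)=O(\rho).$$
By (10) and Chebyshev's inequality, there is $\kappa>0$ such that, for each $j$,
$$Q^n\Big(\frac{dP_j^n}{dQ^n}\ge e^{-(1-\kappa)L}\Big)\to1.\tag{11}$$

For every symbol $a$, including $0$, let $H(a)=H_\pi(P_1(a),\dots,P_D(a))$, and put $h=\sum_aH(a)$. The arithmetic means sum to one, both means are homogeneous, and $A_\pi\ge H_\pi$. So (10) gives $1-h>c\rho$.

Map the symbol $a$ to the point $(H(a)/P_j(a))_{j\le D}$. It lies in the hyperplane $\{\theta:\sum_j\pi_j\theta_j=1\}$, which we identify affinely with $\mathbb R^d$. Under $P_j$, coordinate $j$ has mean $h$. Its variances $\sigma_j^2$ satisfy
$$\sum_j\pi_j\sigma_j^2=\sum_aH(a)^2\sum_j\frac{\pi_j}{P_j(a)}-h^2=h(1-h).$$

Let $\hat\mu$ be $(r,\delta)$-accurate and let $E_j=\{\hat\mu_j>h+r\sigma_j\}$. Then $P_j^n(E_j)\le\delta$. If $P_j$ has singular covariance, this follows by mixing in a Gaussian with weight tending to zero: the moments converge, and the sample laws converge in total variation.

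Suppose that $r^2<(1-h)/h$. Then some $E_j$ always occurs, since otherwise
$$1=\sum_j\pi_j\hat\mu_j\le h+r\sqrt{h(1-h)}<1.$$
So $Q^n(E_j)\ge1/D$ for some $j$. By (11), $P_j^n(E_j)\ge(1/D-o(1))e^{-(1-\kappa)L}$, which eventually exceeds $\delta$. This is a contradiction.

Hence eventually $r_*^2\ge(1-h)/h>cL/n$. Since $c<c_d$ was arbitrary, $\liminf nr_*^2/L\ge c_d$. Theorem 4(a) now shows that $c_d$ is finite.

**Upper bound: the estimator.** Now put $\rho=(L+D^2\log(n+1))/n$ and choose $\omega\in(c_d\rho,1)$. Call an affine function $f$ on $\mathbb R^d$ *plausible* if
$$\prod_i\big(1-\alpha+\alpha f(x_i)^2\big)<e^{n(\rho-\alpha\omega)}\qquad\text{for all }\alpha\in[0,1].\tag{12}$$
We claim that some $\theta$ in the convex hull of the data has $f(\theta)\le1$ for every plausible $f$.

If not, Helly's theorem for compact convex sets gives plausible $f_1,\dots,f_D$ whose maximum exceeds one throughout the hull. By the minimax theorem there is a probability vector $\pi$ with $\sum_j\pi_jf_j(x_i)\ge1$ for all $i$. Choose $\lambda$ feasible for $\pi$ with $\rho\sum_j\lambda_j<\omega$, and let $\alpha_j=\pi_j/\lambda_j$. Lemma 6 and (12) give
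$$0\le\sum_j\lambda_j\sum_i\log\big(1-\alpha_j+\alpha_jf_j(x_i)^2\big)<n\Big(\rho\sum_j\lambda_j-\omega\Big)<0,$$
which proves the claim.

Let $w$ be the probability vector of least Euclidean norm such that $\sum_iw_if(x_i)\le1$ for all plausible $f$, and set $\hat\mu=\sum_iw_ix_i$. The weights are affine invariant, so $\hat\mu$ is equivariant. For fixed $f$, condition (12) is open in the data. The set of admissible weights therefore has a closed graph, and this selection is Borel measurable.

**Upper bound: accuracy.** Assume $\mu=0$ and $\Sigma=I$, and put $r=\sqrt{\omega/(1-\omega)}$. For a unit vector $v$ let
$$f_v(x)=(1-\omega)(1+r\langle v,x\rangle)=\langle b_v,z\rangle,\qquad z=(1,x).$$
Here $\|b_v\|^2=(1-\omega)^2(1+r^2)=1-\omega$. With $e_0=(1,0,\dots,0)$,
$$1-\alpha+\alpha f_v(x)^2=z^\top Sz,\qquad S=(1-\alpha)e_0e_0^\top+\alpha b_vb_v^\top,\qquad\operatorname{tr}S=1-\alpha\omega.$$
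By Lemma 5, with probability at least $1-\delta$ every $f_v$ is plausible. On that event $f_v(\hat\mu)\le1$, which says that $\langle v,\hat\mu\rangle\le r$, for all unit $v$.

Letting $\omega\downarrow c_d\rho$ gives
$$r_*^2\le\frac{c_d\rho}{1-c_d\rho}\qquad\text{whenever }c_d\rho<1.$$
Under the hypotheses of the theorem, $\rho\sim L/n\to0$. ∎

## D Proof of the statement about $c_d$

**Monotonicity.** Append a zero to $\pi$. Any feasible vector for the extended $\pi$ restricts to a feasible vector for the original, by setting the last coordinate of $p$ to one. So $c_{d+1}\ge c_d$.

**Lower bounds.** Take $\pi$ uniform, and write $A$, $G$, $H$ for the unweighted arithmetic, geometric and harmonic means. Average (3) over all permutations of $p$, and rescale $p$ so that $G=1$. This gives $A-H\le(\sum_j\lambda_j)(A-G)$. Hence
$$c_d\ge\sup_{p\ \text{nonconstant}}\frac{A-H}{A-G}.$$
For $d=1$ the ratio is $1+G/A$, whose supremum is $2$. For $d=2$ and $p=(27/64,1,1)$ it is $1369/649$.

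**The case $d=1$.** For any $\pi$ put $B=p_1+p_2-A_\pi(p)>0$. Then $H_\pi(p)=p_1p_2/B$, so
$$A_\pi-H_\pi=p_1+p_2-B-\frac{p_1p_2}{B}\le(\sqrt{p_1}-\sqrt{p_2})^2=\varphi(p_1)+\varphi(p_2)-2\varphi(\sqrt{p_1p_2}).$$
Since $\varphi\ge0$, every $\lambda$ with both entries above one is feasible. Thus $c_1=2$.

**Large $d$.** For each $d$, take $m=0$ and use Theorem 5 to choose $n$ and $\delta$ such that $\ell\ge d$, $d\ell/n\le1/d$, and $nr_*^2/L$ is within a factor $1\pm1/d$ of $c_d$. Theorem 4(b) applies along this sequence and gives $nr_*^2/L\sim d/\log D$. Hence $c_d\sim d/\log d$. ∎
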